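# The Modified LS Method with Small Trial Steps Almost Always Avoids Strict Saddle Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Zheng proved that their modified Liu-Storey conjugate gradient method with the Grippo-Lucidi line search satisfies $\liminf\|g_k\|=0$. We obtain second-order conclusions for the same algorithm, with no restarts, perturbations or Hessian evaluations. Let the objective be $C^2$ on $R^n$, with a bounded level set and an $L$-Lipschitz gradient. If the line search parameters satisfy $\tau L\le 1/5$ and $\tau\delta<9/10$, the starting points from which the method converges to a strict saddle point form a set of Hausdorff dimension at most $n-1$. If, in addition, the stationary points are nondegenerate, almost every starting point leads to a local minimizer, and we determine the exact linear rate. For arbitrary $\tau$ and descent constant $c_1\ge 1/2$, the negative part of the Hessian applied to $g_k$ is $o(\|g_k\|)$ along every infinite run. This last conclusion can fail for every $c_1<1/2$.

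**Keywords:** Unconstrained Optimization, Conjugate Gradient Method, Grippo-Lucidi Line Search, Saddle Point, Second-Order Convergence

## 1. Introduction

Global convergence theorems for nonlinear conjugate gradient methods show that the gradient becomes small, but they do not distinguish minimizers from saddle points. Our aim is to make this distinction for a modified Liu-Storey (LS) method.

Let $f:R^n\to R$ have gradient $g$, and write $g_k=g(x_k)$. To minimize $f$, Liu and Zheng [1] use the iteration

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k, \tag{1.1}$$

$$\beta_{k+1}=\frac{g_{k+1}^T\left(g_{k+1}-\dfrac{\|g_{k+1}\|}{\|g_k\|}g_k\right)}{-g_k^Td_k}. \tag{1.2}$$

Formula (1.2) combines the LS denominator [2] with the numerator of Wei, Yao and Liu [3]. It was studied with the strong Wolfe line search in [4]. The steplength comes from the Grippo-Lucidi line search [5]: $\alpha_k$ is the largest of the numbers

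$$\tau\rho^j\,\frac{|g_k^Td_k|}{\|d_k\|^2},\qquad j=0,1,2,\dots, \tag{1.3}$$

for which

$$f(x_{k+1})-f(x_k)\le-\delta\alpha_k^2\|d_k\|^2, \tag{1.4}$$

$$-c_2\|g_{k+1}\|^2\le g_{k+1}^Td_{k+1}\le-c_1\|g_{k+1}\|^2. \tag{1.5}$$

Here $\tau,\delta>0$, $0<\rho<1$ and $0<c_1<1<c_2$. We call (1.1)-(1.5) the VLS method.

The main theorem of [1] states that $\liminf\|g_k\|=0$ if the level set is bounded and $g$ is $L$-Lipschitz near it. Its proof in fact gives $\sum\|g_k\|^2<\infty$. For other conjugate gradient methods, later work removed the Lipschitz condition [6] and obtained complexity bounds by means of restarts [7]. These are all first-order results.

A stationary point is a *strict saddle* if its Hessian has a negative eigenvalue. Gradient descent with a constant step below $1/L$ avoids strict saddles from almost every starting point [8,9]. There are related results for prescribed momentum coefficients [10,11] and prescribed step schedules [12]. The closest work is that of Muşat and Boumal [13], who treat gradient descent with almost any initial step and an Armijo search modified so that the step stabilizes. Directional alignment for gradient descent is studied in [14].

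These theorems do not cover the VLS method. Its coefficients depend on the trajectory and have no continuous extension to stationary points. Moreover, $d_1=-g_1$ confines the initial state to a null subset of the space of pairs $(x,d)$, so a statement about almost every pair would not suffice. We know of no earlier saddle avoidance theorem for an unrestarted, unperturbed nonlinear conjugate gradient method on general $C^2$ functions.

In Section 2 we prove such a theorem, with a sharp dimension bound and an exact rate. Besides the assumptions of [1], it requires $f\in C^2$, $\tau L\le1/5$, and a nonresonance condition that is automatic when $\tau\delta<9/10$. In Section 3 we prove a weaker second-order property for every $\tau$ and every infinite run, provided $c_1\ge1/2$. Section 4 shows that the threshold $1/2$ is sharp and that Section 2 needs some bound on $\tau L$.

## 2. Convergence from Almost Every Starting Point

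We use the following assumption throughout. Its first two items are those of [1].

**Assumption (H):**

1) The function $f$ is continuously differentiable, and the starting points lie in a bounded level set $N=\{x\mid f(x)\le f_0\}$.

2) There are an open set $W\supset N$ and $L>0$ with $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y\in W$.

3) The function $f$ is $C^2$ on $W$.

A *run* is the sequence generated from a point $x_1\in N$. It stops if $g_k=0$, and is then regarded as converging to $x_k$. Let $P_k$ be the orthogonal projector onto the line spanned by $d_k$, and put

$$u_k=\frac{g_k}{\|g_k\|},\qquad p_k=P_kg_k,\qquad e_k=g_k-p_k,\qquad s_k=x_{k+1}-x_k.$$

By (1.3), the trial points are $x_k-tp_k$ with $t\in\{\tau\rho^j\}$. We denote the accepted value by $t_k$, so that

$$x_{k+1}=x_k-t_kp_k=x_k-t_kg_k+t_ke_k. \tag{2.1}$$

The first lemma is essentially contained in [1].

**Lemma 2.1.** Under Assumption (H), the method is well defined, $\beta_{k+1}\ge0$, and all trial points with $t<2/L$ lie in $N$. There are $t_*,\alpha_*,\kappa>0$ such that

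$$t_*\le t_k\le\tau,\qquad \alpha_*\le\alpha_k\le\tau/c_1,\qquad \kappa\|g_k\|\le\|s_k\|\le\tau\|g_k\|,$$

$$\beta_{k+1}\|d_k\|\le2L\tau\|g_{k+1}\|,\qquad c_1\|g_k\|\le\|d_k\|\le(1+2L\tau)\|g_k\|.$$

Along every infinite run, $g_k\to0$ and $s_k\to0$.

**Proof.** Suppose that $x_k\in N$ and $g_k^Td_k<0$. As long as the segment from $x_k$ to $x_k-tp_k$ lies in $N$,

$$f(x_k-tp_k)\le f(x_k)-t(1-Lt/2)\|p_k\|^2.$$

By continuity, the segment cannot leave $N$ while $t<2/L$. Hence (1.4) holds for $t\le2/(L+2\delta)$.

Let $g_+$ and $\beta_+$ be the gradient and the coefficient at a trial point in $N$. The Cauchy-Schwarz and triangle inequalities give

$$0\le\beta_+\|d_k\|\le\frac{2\|g_+\|\,\|g_+-g_k\|}{\|p_k\|}\le2Lt\|g_+\|.$$

So (1.5) holds if $2Lt\le\min(1-c_1,c_2-1)$. This gives $t_*$ and, with (1.5), the bounds on $d_k$. We may then take $\alpha_*=t_*c_1(1+2L\tau)^{-2}$ and $\kappa=\alpha_*c_1$. Finally, summing (1.4) gives $\sum\|s_k\|^2<\infty$. ∎

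Define

$$\omega_k=\|u_{k+1}-u_k\|,\qquad \sigma_k=\frac{\|e_k\|}{\|g_k\|},\qquad \nu_k=\frac{\|g_{k+1}\|}{\|p_k\|}.$$

The numerator of (1.2) equals $\frac12\omega_k^2\|g_{k+1}\|^2$. Therefore

$$-d_{k+1}=g_{k+1}+m_k,\qquad m_k=\tfrac12\omega_k^2\nu_k^2\,p_k,\qquad e_{k+1}=-(I-P_{k+1})m_k. \tag{2.2}$$

The analysis rests on the fact that $m_k$ is quadratic in $\omega_k$.

**Lemma 2.2.** Let Assumption (H) hold, $\tau L\le1/5$ and $g_1\ne0$. Then the run is infinite, and for all $k$,

$$0.8\le\frac{\|g_{k+1}\|}{\|g_k\|}\le1.2,\qquad \omega_k\le0.202,\qquad \nu_k\le1.21,\qquad \|d_{k+1}\|\ge\|g_{k+1}\|,$$

$$\sigma_{k+1}\le\frac{\|m_k\|}{\|g_{k+1}\|}\le\min\left(\frac1{40},\frac{\omega_k}8\right).$$

**Proof.** We have $\|g_{k+1}-g_k\|\le\|p_k\|/5\le\|g_k\|/5$. This bounds the ratio of the norms. It also shows that the angle between $g_k$ and $g_{k+1}$ is acute, with sine at most $1/5$. Thus $\omega_k^2\le2(1-\sqrt{0.96})<0.202^2$.

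Since $g_{k+1}^Tp_k\ge0.8\|p_k\|^2$, we have $g_{k+1}^Tm_k\ge0$, and so $\|d_{k+1}\|\ge\|g_{k+1}\|$.

Finally, $\sigma_1=0$. If $\sigma_k\le1/40$, then $\nu_k\le(1-\sigma_k^2)^{-1/2}+0.2\le1.21$. By (2.2),

$$\sigma_{k+1}\le\frac{\|m_k\|}{\|g_{k+1}\|}=\tfrac12\omega_k^2\nu_k\le0.605\,\omega_k^2\le\min\left(\frac1{40},\frac{\omega_k}8\right),$$

which completes the induction. ∎

Next we compare two runs. Quantities of the second run carry a prime, $\Delta$ denotes the difference between the two runs, and $\bar\omega_k=\max(\omega_k,\omega_k')$.

**Lemma 2.3.** Let Assumption (H) hold and $\tau L\le1/5$. If two runs from nonstationary points have the same sequence $(t_k)$, then for all $k$,

$$\|\Delta x_k\|\le2\|\Delta x_{k+1}\|,\qquad \tau\|\Delta e_{k+1}\|\le1.4\,\bar\omega_k\|\Delta x_{k+1}\|. \tag{2.3}$$

**Proof.** We omit the index $k$ and write $+$ for $k+1$. Put $z=\nu^2p$ and $\eta=\omega^2/2$, so that $m=\eta z$.

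From $|\Delta\nu|\,\|p'\|=\big|\nu\|p'\|-\|g_+'\|\big|\le\nu\|\Delta p\|+\|\Delta g_+\|$ we get

$$\|\Delta z\|\le\nu^2\|\Delta p\|+(\nu+\nu')|\Delta\nu|\,\|p'\|\le4.4\|\Delta p\|+2.42\|\Delta g_+\|.$$

The identity $\|\Delta g\|^2=(\|g\|-\|g'\|)^2+\|g\|\|g'\|\|\Delta u\|^2$ gives $\sqrt{\|g\|\|g'\|}\,\|\Delta u\|\le\|\Delta g\|$, and likewise at index $k+1$. Also

$$|\Delta\eta|\le\bar\omega(\|\Delta u\|+\|\Delta u_+\|),\qquad \|z\|=\nu\|g_+\|\le1.21\|g_+\|\le1.452\|g\|,$$

and $z'$ satisfies the corresponding bounds. Since $\min(\|z\|,\|z'\|)\le\sqrt{\|z\|\|z'\|}$, it follows that

$$\begin{aligned}\|\Delta m\|&\le\tfrac12\bar\omega^2\|\Delta z\|+|\Delta\eta|\min(\|z\|,\|z'\|)\\&\le\bar\omega\left(0.45\|\Delta p\|+1.46\|\Delta g\|+1.46\|\Delta g_+\|\right).\end{aligned}$$

The norm $\|\Delta P_+\|$ is the sine of the angle between the two search lines. It is therefore at most $\|\Delta d_+\|/\|d_+\|$. By (2.2) and Lemma 2.2,

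$$\begin{aligned}\|\Delta e_+\|&\le\|\Delta m\|+\frac{\|m\|}{\|d_+\|}\left(\|\Delta g_+\|+\|\Delta m\|\right)\le\frac{41}{40}\|\Delta m\|+\frac{\bar\omega}8\|\Delta g_+\|\\&\le\bar\omega\left(0.47\|\Delta p\|+1.5\|\Delta g\|+1.63\|\Delta g_+\|\right).\end{aligned} \tag{2.4}$$

Suppose now that $\tau\|\Delta e\|\le0.3\|\Delta x\|$. This is true for $k=1$, where $e=e'=0$. Then $\tau\|\Delta p\|\le0.5\|\Delta x\|$, and (2.1) gives $\|\Delta x\|\le2\|\Delta x_+\|$. Consequently

$$\tau\|\Delta p\|\le\|\Delta x_+\|,\qquad\tau\|\Delta g\|\le0.4\|\Delta x_+\|,\qquad\tau\|\Delta g_+\|\le0.2\|\Delta x_+\|.$$

Substitution in (2.4) gives $\tau\|\Delta e_+\|\le1.4\bar\omega\|\Delta x_+\|\le0.3\|\Delta x_+\|$. The result follows by induction. ∎

The following lemma shows that the factor $\bar\omega_k$ in (2.3) tends to zero along convergent runs, and that the line search settles without being modified. The argument that a Lyapunov function cannot keep crossing a noncritical level is borrowed from stochastic approximation [15].

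**Lemma 2.4.** Let Assumption (H) hold, $\tau L\le1/5$, $g_1\neq0$ and $x_k\to x^*$. Then $\omega_k\to0$, and there is an eigenvalue $\mu$ of $\nabla^2f(x^*)$ such that

$$\left(\nabla^2f(x^*)-\mu I\right)u_k\to0. \tag{2.5}$$

If $\tau\rho^j(\mu+2\delta)\ne2$ for all $j\ge0$, then $t_k$ is eventually equal to a constant $t$, and $\|g_{k+1}\|/\|g_k\|\to1-t\mu$.

**Proof.** Put $A=\tau\nabla^2f(x^*)$, so that $\|A\|\le0.2$. Let $\theta_k=u_k^TAu_k$, $\Pi_k=I-u_ku_k^T$ and $\lambda_k=\|g_{k+1}\|/\|g_k\|$. By (2.1),

$$\lambda_ku_{k+1}=u_k-\frac{t_k}{\tau}A\left(u_k-\frac{e_k}{\|g_k\|}\right)+o(1).$$

Applying $\Pi_k$ and using $t_k\ge t_*$, we obtain

$$(A-\theta_kI)u_k=-\frac{\tau\lambda_k}{t_k}\Pi_ku_{k+1}+\Pi_kA\frac{e_k}{\|g_k\|}+o(1). \tag{2.6}$$

Let $w=u_{k+1}-u_k$. Then $w^T\Pi_ku_{k+1}=\omega_k^2(1-\omega_k^2/4)\ge0.98\,\omega_k^2$. Since $\tau\lambda_k/t_k\ge0.8$,

$$\begin{aligned}\theta_{k+1}-\theta_k&=2w^T(A-\theta_kI)u_k+w^T(A-\theta_kI)w\\&\le-1.56\,\omega_k^2+0.4\,\omega_k\sigma_k+0.4\,\omega_k^2+o(1)\\&\le-0.96\,\omega_k^2+0.2\,\sigma_k^2+o(1).\end{aligned}$$

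Because $\sigma_{k+1}\le\omega_k/8$, the bounded sequence $V_k=\theta_k+\sigma_k^2$ satisfies

$$V_{k+1}-V_k\le-\tfrac12(\omega_k^2+\sigma_k^2)+o(1). \tag{2.7}$$

By (2.6), there is also a constant $C$ such that

$$\operatorname{dist}(V_k,\operatorname{spec}A)\le\|(A-\theta_kI)u_k\|+\sigma_k^2\le C(\omega_k+\sigma_k)+o(1). \tag{2.8}$$

Suppose that $V_k$ does not converge. Choose $a,b$ with $\liminf V_k<a<b<\limsup V_k$ such that $[a,b]$ contains no eigenvalue of $A$. For large $k$, (2.7) and (2.8) show that $V_k\in[a,b]$ implies $V_{k+1}<V_k$, while $V_k<a$ implies $V_{k+1}<b$. Hence $V_k\le b$ eventually, a contradiction.

Thus $V_k$ converges, and (2.7) gives $\omega_k,\sigma_k\to0$. So $\theta_k$ converges, and (2.5) follows from (2.6).

Now fix one of the finitely many trial values $t\in[t_*,\tau]$. Since $p_k=g_k+o(\|g_k\|)$,

$$g(x_k-tp_k)=(1-t\mu)g_k+o(\|g_k\|),\qquad 1-t\mu\ge0.8. \tag{2.9}$$

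By (2.2), the direction at this trial point is $-g(x_k-tp_k)+o(\|g_k\|)$. Hence (1.5) holds for large $k$. Furthermore,

$$f(x_k-tp_k)-f(x_k)+\delta t^2\|p_k\|^2=\tfrac t2\|p_k\|^2\big(t(\mu+2\delta)-2+o(1)\big).$$

So the outcome of test (1.4) for this $t$ is eventually independent of $k$. Therefore $t_k$ is eventually constant, and (2.9) gives the limit of the ratio. ∎

We are led to the nonresonance condition

$$\tau\rho^j(\mu+2\delta)\ne2\quad\text{for all }j\ge0\text{ and all Hessian eigenvalues }\mu\text{ at stationary points in }N. \tag{R}$$

If $\tau L\le1/5$ and $\tau\delta<9/10$, then (R) holds automatically, and the final value of $t_k$ is $\tau$. If $N$ contains only countably many stationary points, then (R) excludes only countably many values of $\delta$.

In the proof of the main theorem we use the classical cone argument of invariant manifold theory [16]. The countable covering of the saddles follows [9], and the splitting by step histories follows [13].

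**Theorem 2.1.** Let Assumption (H) and (R) hold, and let $\tau L\le1/5$. Then the VLS method has the following properties.

1) Let $1\le i\le n$. The set of $x_1\in N$ whose runs converge to a point where the Hessian has at least $i$ negative eigenvalues, counted with multiplicity, has Hausdorff dimension at most $n-i$.

2) There is a set $Z$ of Hausdorff dimension at most $n-1$, hence of Lebesgue measure zero, such that $x_1\in N\setminus Z$ and $x_k\to x^*$ imply

$$g(x^*)=0,\qquad \nabla^2f(x^*)\succeq0.$$

If, moreover, $x^*$ is an isolated stationary point, then (2.5) holds with the smallest eigenvalue $\mu_{\min}$ of $\nabla^2f(x^*)$, and

$$\lim_{k\to\infty}\frac{\|g_{k+1}\|}{\|g_k\|}=1-t\mu_{\min}, \tag{2.10}$$

where $t$ is the final value of $t_k$.

3) If $f$ is real analytic, or if its stationary points in $N$ are isolated, then almost every run converges to a second-order stationary point. If the stationary points in $N$ are nondegenerate, then almost every run converges to a strict local minimizer, at the linear rate (2.10).

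**Proof.** Fix a stationary point $\bar x\in N$, a value $t\in\{\tau\rho^j\}$, and numbers $r,\gamma>0$ such that the positive definite matrix $T=I-t\nabla^2f(\bar x)$ has no eigenvalue in $(r,r+\gamma)$. Let $E_1$ and $E_2$ be its spectral projectors for the eigenvalues $\ge r+\gamma$ and $\le r$, respectively. Choose an open ball $B\subset W$ around $\bar x$ on which $t\|\nabla^2f(x)-\nabla^2f(\bar x)\|\le\gamma/8$.

Let $S$ be the set of nonstationary starting points whose runs converge to a point of $B$, have final value $t$, and satisfy

$$\|x_k-\bar x\|=O\big((r+\gamma/4)^k\big). \tag{2.11}$$

We claim that $S$ has Hausdorff dimension at most $\operatorname{rank}E_2$.

By Lemma 2.4, each such run has an index $K\ge2$ such that $t_k=t$, $x_k\in B$ and $\omega_{k-1}\le\gamma/12$ for all $k\ge K$. Fixing $K$ and $t_1,\dots,t_{K-1}$ covers $S$ by countably many pieces. For two runs in the same piece, (2.1) and (2.3) give

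$$\|\Delta x_{k+1}-T\Delta x_k\|\le\left(\frac\gamma8+\frac{1.4\gamma}{12}\right)\|\Delta x_k\|\le\frac\gamma4\|\Delta x_k\|,\qquad k\ge K. \tag{2.12}$$

Put $a_k=\|E_1\Delta x_k\|$ and $b_k=\|E_2\Delta x_k\|$. Then

$$a_{k+1}\ge(r+\gamma)a_k-\tfrac\gamma4(a_k+b_k),\qquad b_{k+1}\le rb_k+\tfrac\gamma4(a_k+b_k).$$

Thus $a_k>b_k$ implies $a_{k+1}>(r+\gamma/2)a_k>b_{k+1}$. If $a_K>b_K$, then $a_k\ge(r+\gamma/2)^{k-K}a_K$ for all $k\ge K$, contrary to (2.11). Hence $a_K\le b_K$, and (2.3) yields

$$\|\Delta x_1\|\le2^{K-1}\|\Delta x_K\|\le2^K\|E_2\Delta x_K\|.$$

On each piece, $x_1$ is therefore a Lipschitz function of $E_2x_K$. Lipschitz maps and countable unions preserve upper bounds on Hausdorff dimension, so the claim follows.

1) Let the Hessian at $\bar x$ have at least $i$ negative eigenvalues. Take $r=1$ and $\gamma$ small. Then $\operatorname{rank}E_2\le n-i$, and (2.11) is automatic. For each $t$, countably many of the balls $B$ cover all such points $\bar x$. By (R) and Lemma 2.4, every convergent run from a nonstationary point has a final value $t$. The claim therefore gives the bound for nonstationary starting points.

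Two stationary points in $B$, regarded as constant sequences, also satisfy (2.12). So they satisfy $\|\Delta x\|\le2\|E_2\Delta x\|$, which gives the bound for stationary starting points.

2) Include in $Z$ the set of part 1) with $i=1$ and the countably many isolated stationary points. Consider a remaining run that converges to an isolated stationary point $x^*$, with $\mu>\mu_{\min}\ge0$ in (2.5).

Take $\bar x=x^*$ and $r=1-t\mu$, and let $r+\gamma\le1$ be the next larger eigenvalue of $T$. Then $\operatorname{rank}E_2\le n-1$. Since $\|g_{k+1}\|/\|g_k\|\to r$ and $\|x_k-x^*\|\le\tau\sum_{j\ge k}\|g_j\|$, condition (2.11) holds. There are only countably many triples $(x^*,t,\mu)$, so we may add all the corresponding sets $S$ to $Z$. Lemma 2.4 now gives the assertion.

3) By part 2), it suffices to show that every infinite run converges. The run is bounded and $s_k\to0$, so its accumulation points form a connected set of stationary points. This settles the case of isolated stationary points, which includes the nondegenerate case.

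For analytic $f$ we use [17, Theorem 3.2]: a bounded sequence converges if its function values decrease strictly and $f(x_k)-f(x_{k+1})\ge c\|g_k\|\|s_k\|$ for some $c>0$. By (1.4) and Lemma 2.1, this holds with $c=\delta\kappa$. ∎

The bound $n-i$ is attained. If $f$ is a nondegenerate quadratic with $i$ negative eigenvalues near a saddle, all nearby starting points in its positive eigenspace produce runs that stay in that space and converge to the saddle.

## 3. A Second-Order Property for Arbitrary Trial Steps

In this section we assume neither $\tau L\le1/5$ nor (R), and the iterates need not converge.

Let $x^*$ be an accumulation point of an infinite run, and suppose that $A=\nabla^2f(x^*)$ has a negative eigenvalue. Let $A^\dagger$ be the pseudoinverse of $A$, and let $E$ be the orthogonal projector onto $\ker A$. Define

$$Q(w)=w^TA^\dagger w+C\|Ew\|^2,\qquad C=\frac{16\|A^\dagger\|}{\delta^2\kappa^2}.$$

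This form plays the role of a Chetaev function in instability theory. It satisfies

$$Q(w+As)-Q(w)=2w^Ts+s^TAs-2(Ew)^Ts. \tag{3.1}$$

**Lemma 3.1.** Under Assumption (H), there are $r>0$ and $K$ such that $Q(g_k)\ge0$ whenever $k\ge K$ and $\|x_k-x^*\|<r$.

**Proof.** Given $\varepsilon\in(0,1]$, choose $r$ so that the ball of radius $2r$ around $x^*$ lies in $W$ and $\|\nabla^2f-A\|\le\varepsilon$ there. Suppose that $x_j,x_{j+1}$ lie in this ball and that $Q(g_j)<0$. Taylor's theorem and (1.4) give

$$\|g_{j+1}-g_j-As_j\|\le\varepsilon\|s_j\|,\qquad 2g_j^Ts_j+s_j^TAs_j\le(\varepsilon-2\delta)\|s_j\|^2.$$

From $Q(g_j)<0$ and $\|g_j\|\le\|s_j\|/\kappa$ we get $\|Eg_j\|\le\delta\|s_j\|/4$. Hence (3.1) yields

$$Q(g_{j+1})-Q(g_j)\le\left(-\tfrac32\delta+C'\varepsilon\right)\|s_j\|^2,$$

where $C'$ depends only on $A$, $\delta$ and $\kappa$. Fix $\varepsilon$ with $C'\varepsilon\le\delta/2$, and put $q_j=\sqrt{-Q(g_j)}$. Then

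$$q_{j+1}^2-q_j^2\ge\delta\|s_j\|^2,\qquad q_{j+1}\le\|A^\dagger\|^{1/2}\|g_{j+1}\|\le\|A^\dagger\|^{1/2}\frac{1+L\tau}{\kappa}\|s_j\|.$$

So there is a constant $c>0$ such that

$$q_{j+1}-q_j\ge c\|s_j\|. \tag{3.2}$$

Choose $K$ so that $\|s_j\|<r/2$ and $\|A^\dagger\|^{1/2}\|g_j\|<cr/2$ for $j\ge K$. Suppose that $k\ge K$, $\|x_k-x^*\|<r$ and $Q(g_k)<0$.

If $\|x_j-x_k\|<r/2$ and $Q(g_j)<0$ for $k\le j\le l$, then (3.2) holds for these $j$. It follows that $Q(g_{l+1})<0$ and $\|x_{l+1}-x_k\|\le q_{l+1}/c<r/2$. By induction, $q_j$ is positive and increasing for all $j\ge k$. This contradicts $g_j\to0$. ∎

Let $H_k^-$ be the matrix obtained from $\nabla^2f(x_k)$ by replacing its positive eigenvalues with zero.

**Theorem 3.1.** Let Assumption (H) hold and $c_1\ge1/2$, with $\tau,\rho,\delta,c_2$ arbitrary. Then every infinite run of the VLS method satisfies

$$\lim_{k\to\infty}\|g_k\|=0,\qquad \lim_{k\to\infty}\frac{\|H_k^-g_k\|}{\|g_k\|}=\lim_{k\to\infty}\frac{\|H_k^-d_k\|}{\|d_k\|}=0.$$

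**Proof.** The first limit is part of Lemma 2.1. Suppose that one of the two ratios stays bounded away from zero along indices $k_j\to\infty$. We may assume that $x_{k_j}\to x^*$. Then $A=\nabla^2f(x^*)$ has a negative eigenvalue, and $x_{k_j+i}\to x^*$ for every integer $i$.

By Lemma 2.1 and a diagonal argument, we may assume that for every integer $i$, with $k=k_j+i$ and $j\to\infty$,

$$u_k\to U_i,\quad \frac{d_k}{\|g_k\|}\to D_i,\quad \alpha_k\to a_i,\quad \frac{\|g_{k+1}\|}{\|g_k\|}\to\lambda_i,\quad \frac{\beta_{k+1}\|g_k\|}{\|g_{k+1}\|}\to b_i.$$

These limits are bounded uniformly in $i$, with $a_i\ge\alpha_*$, $\lambda_i\ge0$, $b_i\ge0$ and $\|D_i\|\ge c_1$. Taylor's theorem, (1.1), (1.4), (1.5) and Lemma 3.1 give

$$\lambda_iU_{i+1}=U_i+a_iAD_i,\qquad D_{i+1}=-U_{i+1}+b_iD_i, \tag{3.3}$$

$$2a_iU_i^TD_i+a_i^2D_i^TAD_i\le-2\delta a_i^2\|D_i\|^2,\qquad U_i^TD_i\le-c_1,\qquad Q(U_i)\ge0. \tag{3.4}$$

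Let $v$ be a unit vector with $Av=-\mu v$ and $\mu>0$. Put $y_i=-v^TU_i$ and $z_i=v^TD_i$. By (3.3),

$$\lambda_iy_{i+1}=y_i+a_i\mu z_i,\qquad z_{i+1}=y_{i+1}+b_iz_i. \tag{3.5}$$

*Step 1: For every $l$, either $y_lz_l<0$ or $y_l=z_l=0$.*

Otherwise, after changing the sign of $v$ if necessary, $y_l$ and $z_l$ are nonnegative and not both zero. By (3.5), $\lambda_i>0$ for $i\ge l$, and $z_i\ge y_i>0$ for $i>l$.

For $i\ge l$ put $G_i=\lambda_l\cdots\lambda_{i-1}U_i$, with $G_l=U_l$, and $S_i=\|G_i\|a_iD_i$. Then $G_{i+1}=G_i+AS_i$, and

$$-v^TG_{i+1}\ge(1+\alpha_*\mu)(-v^TG_i)>0,\qquad i>l.$$

Hence $\|S_i\|\ge\kappa\|G_i\|\to\infty$. On the other hand, $EG_i=EU_l$ has norm at most one. By (3.1) and (3.4),

$$Q(G_{i+1})-Q(G_i)\le-2\delta\|S_i\|^2+2\|S_i\|\to-\infty.$$

This contradicts $Q(U_i)\ge0$.

*Step 2: $y_0=z_0=0$.*

If $y_i=z_i=0$, then $z_{i+1}=y_{i+1}$, and Step 1 forces both to vanish. Thus, if $(y_0,z_0)\ne(0,0)$, then $y_iz_i<0$ for all $i\le0$. In that case (3.5) gives

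$$b_i|z_i|=|z_{i+1}|+|y_{i+1}|>0,\qquad i<0.$$

Squaring the direction recurrence, as in [18], and using $c_1\ge1/2$, we obtain

$$b_i^2\|D_i\|^2=\|D_{i+1}+U_{i+1}\|^2\le\|D_{i+1}\|^2+1-2c_1\le\|D_{i+1}\|^2.$$

Therefore

$$1\ge\frac{|z_i|}{\|D_i\|}\ge\frac{|z_{i+1}|}{\|D_{i+1}\|}+\frac{|y_{i+1}|}{\|D_{i+1}\|},\qquad i<0. \tag{3.6}$$

It follows that $\sum_{i\le0}|y_i|<\infty$, so $y_i\to0$ as $i\to-\infty$. The first equation in (3.5) then gives $z_i\to0$ as $i\to-\infty$. But (3.6) gives $|z_i|/\|D_i\|\ge|z_0|/\|D_0\|>0$, a contradiction.

We have shown that $U_0$ and $D_0$ are orthogonal to every eigenvector of $A$ with a negative eigenvalue. The negative part of a symmetric matrix depends continuously on the matrix. Hence both ratios tend to zero along $k_j$, contrary to the choice of these indices. ∎

Theorem 3.1 does not exclude convergence to a saddle, which can occur from exceptional starting points. It shows that, along any subsequence approaching a saddle, the normalized gradients and directions become orthogonal to the negative eigenspace.

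## 4. Examples

Both examples are verified by exact calculation. We write points of $R^2$ as $(\xi,\zeta)$.

**Example 4.1.** *For every $c_1<1/2$ and all $\tau,\rho,\delta,c_2$, the conclusion of Theorem 3.1 fails for some run on a coercive $C^\infty$ function.*

Let $t$ be the largest value $\tau\rho^j$ with $\delta t<3/8$. For small $w>0$ put

$$h=\frac{1-w}2,\qquad \ell=\frac{1-w^2}4,\qquad F(\xi,\zeta)=\frac{(1+\ell)\xi^2-w(1-\ell)\zeta^2}{2th}.$$

Consider the state

$$x_2=th\left(\frac1{1+\ell},-\frac1{1-\ell}\right),\qquad g_2=\nabla F(x_2)=(1,w),\qquad d_2=h(-1,1).$$

Since $-g_2^Td_2=\|d_2\|^2=2h^2$, the trial steplengths are $\alpha=\tau\rho^j$. Condition (1.4) reads

$$\alpha\left(\delta+\frac\chi t\right)\le1,\qquad \chi=\frac{1+\ell-w(1-\ell)}{4h}.$$

As $w\to0$, $\chi\to5/8$. For small $w$, this condition therefore accepts $\alpha=t$ and rejects the finitely many larger trial values.

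Let $J=\operatorname{diag}(-1,1)$. The step $\alpha=t$ gives

$$x_3=\ell Jx_2,\qquad g_3=\ell Jg_2,\qquad \beta_3=\ell^2/h^2,\qquad d_3=\ell Jd_2.$$

At both states, $-g^Td/\|g\|^2=2h^2/(1+w^2)$. This tends to $1/2$ as $w\to0$, so (1.5) holds for small $w$. By symmetry and homogeneity, $x_k=(\ell J)^{k-2}x_2\to0$, whereas

$$\frac{\|H_k^-g_k\|}{\|g_k\|}=\frac{w^2(1-\ell)}{th\sqrt{1+w^2}}>0\qquad\text{for all }k\ge2.$$

It remains to reach this state with $d_1=-g_1$. Put

$$b=\frac{1+w^2}{1+w}+\sqrt{\frac{1+w^2}2},\qquad d_1=-g_1=b(1,1),\qquad x_1=x_2-\tau d_1.$$

Formula (1.2) gives $\beta_2d_1=\frac{1+w}2(1,1)$, and hence the required $d_2$.

All trial points form a bounded subset of the half-plane $\zeta\ge-th/(1-\ell)$, and $x_1$ lies outside this half-plane. Using a smooth cutoff, modify $F$ in a small ball around $x_1$ so that its gradient at $x_1$ is $g_1$ and its value there is at least $F(x_2)+\delta\tau^2\|d_1\|^2$. Modify it also outside a large ball to make it coercive. The resulting function satisfies Assumption (H). The first trial step from $x_1$ is accepted, and the run continues as described.

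**Example 4.2.** *Theorem 2.1 fails without a bound on $\tau L$.*

We adapt [13, Remark 6]. Given $\tau,c>0$, take a smooth function $f$ with nondegenerate stationary points that equals $\xi^2-\zeta^2$ near the origin and $c+\|x\|^2/(2\tau)$ for $\|x\|\ge1$. Choose $\delta\le c/4$ so that (R) holds, and take $f_0\ge c+2/\tau$.

For every $x_1$ with $1<\|x_1\|<2$, the first trial point is the origin, and it satisfies (1.4) and (1.5). An open set of starting points thus leads to a strict saddle. In this example $\tau L\ge1$. We have not determined the largest constant that can replace $1/5$ in Theorem 2.1.
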